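# Sign Consistency in Sparse Depth Sensing from the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Carlone, Ayaz, and Karaman reconstruct a depth profile from a few samples by minimizing the $\ell_1$ norm of its second differences. Their main theorem states that, when the samples come in adjacent pairs, the minimizers are exactly the feasible *sign consistent* profiles. We ask: *can this characterization be read off from a single inequality?* Our first contribution shows that it can. Between two samples the data fix two weighted sums of the curvature, and sign consistency is the equality case of the triangle inequality for these sums. This proves both implications at once, without duality, perturbations, or induction. The second contribution is a short derivation of the noisy and 3D theorems, with a stronger conclusion in 3D. The third is an equally short proof of the known characterization for arbitrary sample locations.

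## I. Introduction

A robot with a very small range sensor sees only a few entries of a depth profile. Since indoor scenes have few corners, Ma *et al.* [1] fill in the other entries by minimizing the total absolute curvature. The minimizer is often not unique, so error bounds require a description of the whole solution set. In 2D, the equivalence between optimality and sign consistency [1, Theorem 13] provides that description.

The proof in [1] first derives a subdifferential optimality condition and splits it into blocks. For sufficiency it constructs dual vectors, using the inverse of a Toeplitz matrix. For necessity it examines the null space of the difference operator.

**Contribution.** Our first contribution, in Section V-A, is a proof of the full equivalence from two telescoping sums and the triangle inequality. The complete argument is Appendix A, and it invokes no outside result.

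The second contribution, in Sections V-B and V-C, covers the other two theorems of [1]. In 3D, where [1] gives a sufficient condition for optimality and an *a posteriori* error bound, we obtain the entire solution set and an *a priori* bound under a weaker hypothesis.

The third contribution, in Section V-D, shows that the argument needs neither paired samples nor a discrete domain.

## II. Related Work

The same minimization problem occurs in several fields.

**Splines and Smoothest Interpolation.** Divided differences are integrals of a derivative against a B-spline [2]. Rewriting interpolation constraints in this way is classical in the study of interpolants with a small derivative; see de Boor [3] and Pinkus [4]. Our weighted sums are the piecewise linear case of that formula. The optimality of linear interpolation for the total variation of the slope is also well known [5], [6], [7]. We claim neither fact as new, and we verify both where they are needed.

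**Complete Solution Sets.** Debarre *et al.* [8] describe all minimizers on the real line, for arbitrary sample locations, through a theory of dual certificates. Hanin [9] describes the piecewise linear minimizers by an elementary argument. It uses local straightening and a sequence of case analyses for necessity, and a separate step for sufficiency. For a related classification problem, Drabik *et al.* [10] use descent directions for necessity and telescoping for sufficiency.

**Knot Removal.** The closest argument we know is that of Nakhleh, Shenouda, and Nowak [11]. They use the triangle inequality to show that deleting one knot between data points cannot increase the cost, and they determine when the cost is unchanged. Repeated deletion then decides whether the minimizer is unique. For a gap with one interior corner, our inequality (4) is the scalar case of theirs. We treat all corners simultaneously, so that the equality case is already the description of every minimizer.

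## III. Preliminaries and Notation

The *slopes* and *curvatures* of a profile $z\in\mathbb R^n$ are
$$
d_k=z_{k+1}-z_k\quad(1\le k<n),\qquad \kappa_k=d_k-d_{k-1}\quad(1<k<n).
$$
We write $Dz=(\kappa_2,\dots,\kappa_{n-1})$. A list of real numbers is *one-signed* if its entries are all $\ge0$ or all $\le0$. For positive weights $w_k$, the triangle inequality reads
$$
\sum_k w_k|a_k|\ \ge\ \Big|\sum_k w_ka_k\Big|,\quad\text{with equality iff }(a_k)\text{ is one-signed}. \tag{1}
$$

## IV. Problem Formulation

### A. 2D Depth Reconstruction

Given a sample set $\mathcal M\subseteq\{1,\dots,n\}$ and measurements $(y_i)_{i\in\mathcal M}$, the problem is
$$
\min_z\ \|Dz\|_1\quad\text{subject to}\quad z_i=y_i\ \ (i\in\mathcal M). \tag{P}
$$

**Definition 1 (Twin Sample Set).** $\mathcal M$ is a *twin sample set* if it is a union of pairs $\{k,k+1\}$ and contains $1$ and $n$. A *gap* is a pair $(i,j)$ of consecutive elements of $\mathcal M$ with $j\ge i+2$.

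**Definition 2 (2D Sign Consistency [1]).** A profile is *sign consistent* if every two consecutive samples $i<j$ satisfy at least one of the following:

- (i) the list $\kappa_i,\dots,\kappa_j$ is one-signed (the undefined $\kappa_1,\kappa_n$ are omitted);
- (ii) $\kappa_k=0$ for all $i<k<j$.

Only gaps matter, since (ii) is vacuous for $j=i+1$. We write $\tilde z$ for the profile that joins consecutive samples by straight lines. It satisfies (ii) everywhere.

The hypothesis of [1] that all samples are twins applies to the boundary samples too, and it must. For $\mathcal M=\{1,3,4\}$, the sign consistent profile $(0,-1,0,2)$ has cost $3$, while $(0,0,0,2)$ has cost $2$.

### B. 3D Depth Reconstruction

For a depth image $Z\in\mathbb R^{r\times c}$ sampled on a set $\mathcal M$ of pixels, the problem is
$$
\min_Z\ \sum_{a=1}^r\|DZ_{a,\cdot}\|_1+\sum_{b=1}^c\|DZ_{\cdot,b}\|_1
\quad\text{subject to}\quad Z_{a,b}=y_{a,b}\ \ ((a,b)\in\mathcal M). \tag{P$_3$}
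$$

**Definition 3 (Grid Samples and 3D Sign Consistency [1]).** A *grid sample set* consists of the full rows indexed by a twin sample set $\mathcal P$ and the full columns indexed by a twin sample set $\mathcal Q$. A gap $(i,j)$ of $\mathcal P$ and a gap $(p,q)$ of $\mathcal Q$ determine a *framed patch*, with rows $i-1,\dots,j+1$ and columns $p-1,\dots,q+1$. An image is *3D sign consistent* if, in each framed patch, the horizontal second differences are one-signed and the vertical second differences are one-signed.

We include the sampled frame in the patch, as the proof in [1] does. Without it the condition would not imply optimality: consider a plateau of ones surrounded by samples equal to zero.

## V. Analysis: Solution Sets and Error Bounds

Table I relates our statements to the literature.

| Setting | Sampling | Result | Remark |
|---|---|---|---|
| 2D | noiseless, twin | Theorem 4 | [1, Theorem 13] |
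| 3D | noiseless, grid | Theorem 6 | strengthens [1, Theorem 17] |
| 2D | noisy, twin | Theorem 7 | [1, Theorem 21] |
| real line | noiseless, arbitrary | Theorem 8 | solution set known from [8], [9] |

*Table I. Results and their sources.*

### A. 2D Reconstruction from Noiseless Samples

**Theorem 4 (2D Sign Consistency ⇔ Optimality).** *Let $\mathcal M$ be a twin sample set. A feasible profile is optimal for (P) if and only if it is sign consistent.*

The proof is in Appendix A. It rests on two numbers attached to each gap $(i,j)$:
$$
L=y_j-y_i-(j-i)(y_i-y_{i-1}),\qquad R=y_i-y_j+(j-i)(y_{j+1}-y_j). \tag{2}
$$
Geometrically, the line through the left twin misses sample $j$ by $L$, and the line through the right twin misses sample $i$ by $R$. A corner at $k$ contributes to these two misses with lever arms $j-k$ and $k-i$. The arms add up to $j-i$ wherever the corner lies. Cost is therefore wasted only when corners of opposite sign cancel.

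The same numbers bound the width of the solution set. For $k$ strictly inside a gap $(i,j)$ with $LR>0$, put
$$
e_k=\frac{\min\{(k-i)|L|,\ (j-k)|R|\}}{j-i},
$$
and put $e_k=0$ at all other indices.

**Proposition 5 (2D Envelope).** *For a twin sample set, any two minimizers of (P) differ at index $k$ by at most $e_k$.*

This is a form of the envelope found in [1], [8], [9]. We prove it in Appendix B for use in the 3D case.

### B. 3D Reconstruction from Noiseless Samples

Call an image *line-wise sign consistent* if each row and each column is sign consistent with respect to the samples it contains. Different rows of one patch may then bend in different directions.

**Theorem 6 (3D Solution Set and Recovery Error).** *Let $\mathcal M$ be a grid sample set. Suppose that a feasible image $Z^\diamond$ is line-wise sign consistent, as is the case if it is 3D sign consistent. Then:*

- *(i) the minimizers of (P$_3$) are exactly the feasible line-wise sign consistent images, so $Z^\diamond$ is one of them;*
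- *(ii) every minimizer $Z^\star$ satisfies*
$$
|Z^\star_{a,b}-Z^\diamond_{a,b}|\le\min\{e^{\mathrm{row}\,a}_b,\ e^{\mathrm{col}\,b}_a\},
$$
*where the two widths are computed from the samples in row $a$ and column $b$.*

The proof is in Appendix C. When $Z^\diamond$ is the ground truth, part (ii) bounds the error from the measurements alone, before any optimization is run.

### C. 2D Reconstruction from Noisy Samples

**Theorem 7 (Robust Optimality ⇒ 2D Sign Consistency).** *Let $\mathcal M$ be a twin sample set. If $z^\star$ minimizes $\|Dz\|_1$ subject to $|z_i-y_i|\le\varepsilon$ for $i\in\mathcal M$, then $z^\star$ is sign consistent.*

*Proof.* Every profile that agrees with $z^\star$ on $\mathcal M$ satisfies the noisy constraints. Hence $z^\star$ solves (P) with data $(z^\star_i)_{i\in\mathcal M}$, and Theorem 4 applies. ∎

### D. Reconstruction from Arbitrary Samples

**Theorem 8 (Optimality without Twins).** *Let $x_1<\dots<x_m$ with $m\ge3$. Consider the continuous functions $f:\mathbb R\to\mathbb R$ with $f(x_p)=y_p$ for all $p$ whose second derivative is a finite signed measure $\mu$. Such a function minimizes $|\mu|(\mathbb R)$ if and only if both of the following hold:*

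- *(i) $\mu$ vanishes outside $[x_2,x_{m-1}]$;*
- *(ii) on each interval $(x_{p-1},x_{p+1})$ with $1<p<m$, either $\mu\ge0$ or $\mu\le0$.*

*The same criterion, with $\mu$ having mass $\kappa_k$ at $k$, describes the minimizers of (P) for any $\mathcal M=\{x_1,\dots,x_m\}$.*

The proof is in Appendix D. In words, a minimizer is affine beyond the second and the second-to-last samples, and is convex or concave across every three consecutive samples.

## VI. Conclusion and Future Work

Sign consistency says exactly that no cancellation occurs in two weighted sums fixed by the data. This proves the 2D characterization of [1], and the noisy and 3D theorems follow from it.

In 3D, the rows and columns may have no common minimizer. For example, the row through an unsampled pixel may force the value $0$ while its column forces $1$. Theorem 6 does not cover such data, and we leave a geometric description of that case to future work.

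## Appendix A. Proof of Theorem 4

If $(i,j)$ is a gap, the twins of $i$ and $j$ must be $i-1$ and $j+1$. Hence the index sets $\{i,\dots,j\}$ of different gaps are disjoint. A curvature whose index lies outside all these sets involves only sampled entries, so it is fixed by the data.

Fix a gap and a feasible $z$. Summing the identities $\kappa_i+\dots+\kappa_t=d_t-d_{i-1}$ and $\kappa_{t+1}+\dots+\kappa_j=d_j-d_t$ over $t=i,\dots,j-1$ gives
$$
\sum_{k=i}^{j-1}(j-k)\kappa_k=L,\qquad \sum_{k=i+1}^{j}(k-i)\kappa_k=R, \tag{3}
$$
where $L$ and $R$, given by (2), depend only on the data. Since $j-i=(j-k)+(k-i)$,
$$
(j-i)\sum_{k=i}^{j}|\kappa_k|
=\sum_{k=i}^{j-1}(j-k)|\kappa_k|+\sum_{k=i+1}^{j}(k-i)|\kappa_k|
\ \ge\ |L|+|R|. \tag{4}
$$

By (1), equality holds if and only if both lists $\kappa_i,\dots,\kappa_{j-1}$ and $\kappa_{i+1},\dots,\kappa_j$ are one-signed. This is Definition 2 on the gap. Indeed, if the shared entries $\kappa_{i+1},\dots,\kappa_{j-1}$ all vanish, then both lists are one-signed and (ii) holds. Otherwise the lists share a nonzero entry, so both are one-signed exactly when (i) holds.

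The linear interpolant $\tilde z$ satisfies (ii), so it attains equality in every gap at once. A feasible profile is therefore optimal if and only if it attains equality in every gap, that is, if and only if it is sign consistent. ∎

## Appendix B. Proof of Proposition 5

Fix a gap $(i,j)$, and let $z$ be a minimizer that differs from $\tilde z$ on it. Then some $\kappa_k$ with $i<k<j$ is nonzero. By Theorem 4 the list $\kappa_i,\dots,\kappa_j$ is one-signed, and by (3) both $L$ and $R$ are nonzero with that sign. Thus, if $LR\le0$, all minimizers equal $\tilde z$ on the gap.

Suppose that $L,R>0$. Then such a $z$ is convex on $\{i-1,\dots,j+1\}$. Within the gap it lies below the chord $\tilde z$ and above the lines through the two twins. At index $k$, the chord exceeds these lines by $(k-i)L/(j-i)$ and $(j-k)R/(j-i)$, respectively. Hence every minimizer has $z_k\in[\tilde z_k-e_k,\tilde z_k]$. The case $L,R<0$ follows by changing signs. ∎

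## Appendix C. Proof of Theorem 6

Each row is either fully sampled or sampled exactly on $\mathcal Q$. Each column is either fully sampled or sampled exactly on $\mathcal P$. So Theorem 4 applies to every row and column. The curvatures $\kappa_i,\dots,\kappa_j$ of any gap in such a line are second differences, in one direction, of a single framed patch. Hence 3D sign consistency implies line-wise sign consistency.

For a feasible image, each term of the objective in (P$_3$) is at least the optimal value of (P) for that row or column. By Theorem 4, equality holds in all terms exactly when the image is line-wise sign consistent. Since $Z^\diamond$ attains all these bounds, (i) follows.

In particular, corresponding rows of $Z^\star$ and $Z^\diamond$ solve the same instance of (P), and so do corresponding columns. Proposition 5 gives (ii). ∎

## Appendix D. Proof of Theorem 8

For $1<p<m$, let $\varphi_p$ be the piecewise linear hat function with support $[x_{p-1},x_{p+1}]$ and peak $\varphi_p(x_p)=1$. The sum of these hats equals $1$ on $[x_2,x_{m-1}]$ and is smaller than $1$ elsewhere. Every feasible $f$ satisfies
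$$
\int\varphi_p\,d\mu=\frac{y_{p+1}-y_p}{x_{p+1}-x_p}-\frac{y_p-y_{p-1}}{x_p-x_{p-1}}=:\gamma_p.
$$
To check this, write $f$ on $[x_1,x_m]$ as an affine function plus $\int_{(x_1,x_m)}(x-t)_+\,d\mu(t)$. The displayed difference of chord slopes is $0$ for an affine function and $\varphi_p(t)$ for $x\mapsto(x-t)_+$. Consequently,
$$
|\mu|(\mathbb R)\ \ge\ \sum_p\int\varphi_p\,d|\mu|\ \ge\ \sum_p|\gamma_p|.
$$
The first inequality is an equality exactly under (i), and the second exactly under (ii). The linear interpolant, with its first and last segments prolonged, has second derivative $\sum_p\gamma_p\delta_{x_p}$ and attains the bound. This proves the criterion.

For (P), identify a profile with its piecewise linear extension to $\mathbb R$, prolonged in the same way. Its second derivative is $\sum_k\kappa_k\delta_k$, with total variation $\|Dz\|_1$. The linear interpolant of samples at integer locations is such an extension. Thus (P) has the same optimal value and the same equality conditions. ∎
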